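\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Pup}{P^{\mathrm{up}}}
\newcommand{\Plow}{P^{\mathrm{low}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Localization by copositivity]
{Localization of complementarity eigenvalues by copositivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
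\maketitle

{\footnotesize
\noindent{\bf Abstract.}
Let $(\A,\B)$ be a pair of real symmetric matrices, where $\A$ is copositive
and $\B$ is positive definite and strictly diagonally dominant. We give a short
proof of the theorem of Sasaki, Demassey and Sessa that the complementarity
eigenvalues of $(\A,\B)$ lie in their two-row set $K_2$. This set is a single
interval $[\ell,u]$, and one elementary inequality shows that $u\B-\A$ and
$\A-\ell\B$ are copositive. The proof computes no discriminant and never
examines the components of an eigenvector.

\smallskip
\noindent{\bf Keywords.} Complementarity eigenvalues; localization sets;
copositive matrices.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C33, 15A18.
\par}

\section{Introduction}

Consider two real symmetric matrices $\A$ and $\B$ of order $n\ge2$, the second
being positive definite. A real number $\lambda$ is a \emph{complementarity
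eigenvalue} of $(\A,\B)$ if some nonzero $\x\in\R^n$ solves the
\emph{eigenvalue complementarity problem} (EiCP)
\begin{equation}\label{eq:EiCP}
\x\ge\zero,\qquad (\A-\lambda\B)\x\ge\zero,\qquad \x^\top(\A-\lambda\B)\x=0 .
\end{equation}
The system is homogeneous, so we omit the usual normalization $\sum_i x_i=1$.
The problem goes back to Seeger~\cite{Seeger} for $\B=\I$, and to Queiroz et
al.~\cite{QJH} for symmetric pairs. Since there can be exponentially many
complementarity eigenvalues, one looks for enclosures that can be read from the
entries of the matrices.

He et al.~\cite{HLS} obtained such enclosures for $\B=\I$ (we follow the
account of their work in~\cite{SDS}). Sasaki et al.~\cite{SDS} carried their
method over to strictly diagonally dominant $\B$. They gave a one-row set $K_1$
and, as their main result, a two-row set $K_2$ for copositive
$\A$~\cite[Thm.~2.7]{SDS}. The proof follows the pattern of Brauer's theorem on
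the ovals of Cassini~\cite{Brauer}. It estimates the rows indexed by the two
largest components of $\x$ and multiplies the estimates. This requires separate
cases according to the support of $\x$ and the signs of the factors. A further
lemma bounds two discriminants to show that the endpoints of $K_2$ are real.
The two largest components are also the tool of the recent work of Shao et
al.~\cite{SZS} on tensors, where localization leads to tests for copositivity.

In this paper, we go in the opposite direction, from a copositivity test to
localization. Once $K_2$ is seen to be an interval $[\ell,u]$, it is enough to
show that the two fixed matrices $u\B-\A$ and $\A-\ell\B$ are copositive. We do
so by splitting their quadratic forms into forms in two variables.

The ingredients have precedents. The test itself, Lemma~\ref{lem:cop}, is a
copositive version of the Ostrowski--Brauer condition~\cite{Ostrowski,Brauer};
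versions of that condition which take zero entries into account are due to
Brualdi~\cite{Brualdi} and Kolotilina~\cite{Kolotilina}. Splitting into forms in
two variables is the idea behind the matrices of factor width two of Boman et
al.~\cite{BCPT}. The product form of the polynomials defining $K_2$, and their
sign at $a_{ii}/b_{ii}$, appear in~\cite{SDS}. Our contribution is the reduction
of the theorem to this splitting. None of the cited results is assumed in the
proofs.

After fixing the notation, we prove the localization theorems in
Section~\ref{sec:loc}. Section~\ref{sec:comp} compares the two sets and corrects
an inclusion stated in~\cite{SDS}. Section~\ref{sec:bounds} records sharper
bounds given by the same proof, and Section~\ref{sec:concl} concludes.

\section*{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\mathbb S^n$ for the real symmetric matrices
of order $n$. A matrix $\M=(m_{ij})\in\mathbb S^n$ is \emph{copositive} if
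$\x^\top\M\x\ge0$ whenever $\x\ge\zero$; its diagonal is then nonnegative. It is
\emph{strictly diagonally dominant} if $|m_{ii}|>\sum_{j\ne i}|m_{ij}|$ for all
$i$. Set
\[
r_i^\pm(\M):=\sum_{j\ne i}\max\{\pm m_{ij},0\},\qquad
m_i^\pm:=m_{ii}\pm r_i^\pm(\M).
\]
If $\B$ is positive definite and strictly diagonally dominant, then
\begin{equation}\label{eq:B}
b_{ii}>r_i^\pm(\B)\ge0\qquad\text{for all } i\in[n].
\end{equation}
As in~\cite{SDS}, we attach three affine functions to each row:
\begin{gather*}
X_i(y):=b_{ii}y-a_{ii},\\
U_i(y):=r_i^+(\A)+y\,r_i^-(\B),\qquad L_i(y):=r_i^-(\A)+y\,r_i^+(\B).
\end{gather*}
Since $t\mapsto\max\{t,0\}$ is subadditive, every $y\ge0$ satisfies
\begin{equation}\label{eq:sub}
0\le r_i^-(y\B-\A)\le U_i(y),\qquad 0\le r_i^-(\A-y\B)\le L_i(y).
\end{equation}

\section{Localization sets}\label{sec:loc}

We first recall the one-row set, which is needed only in
Section~\ref{sec:comp}. Its proof is Gershgorin's argument, as in~\cite{SDS}.

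\begin{theorem}[One-row localization {\cite[Thm.~2.2]{SDS}}]\label{thm:one}
Let $\A,\B\in\mathbb S^n$, with $\B$ positive definite and strictly diagonally
dominant. Every complementarity eigenvalue of $(\A,\B)$ belongs to
\[
K_1:=\bigcup_{i\in[n]}\left[
\min\Bigl\{\frac{a_i^-}{b_i^-},\frac{a_i^-}{b_i^+}\Bigr\},\
\max\Bigl\{\frac{a_i^+}{b_i^-},\frac{a_i^+}{b_i^+}\Bigr\}\right].
\]
\end{theorem}

\begin{proof}
Scale a solution of~\eqref{eq:EiCP} so that its largest component is $x_p=1$.
Complementarity gives $(\A\x)_p=\lambda(\B\x)_p$, where
$(\A\x)_p\in[a_p^-,a_p^+]$ and $(\B\x)_p\in[b_p^-,b_p^+]\subset(0,\infty)$. The
quotient $\lambda$ therefore lies in the $p$-th interval.
\end{proof}

We now turn to the main theorem.

\begin{definition}\label{def:P}
For distinct $i,j\in[n]$, let
\[
\Pup_{ij}:=X_iX_j-U_iU_j,\qquad \Plow_{ij}:=X_iX_j-L_iL_j .
\]
\end{definition}

These are the polynomials of~\cite[Def.~2.6]{SDS}, where they are written in
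expanded form:
\begin{align*}
\Pup_{ij}(y)={}&\bigl(b_{ii}b_{jj}-r_i^-(\B)r_j^-(\B)\bigr)y^2
+a_{ii}a_{jj}-r_i^+(\A)r_j^+(\A)\\
&-\bigl(a_{ii}b_{jj}+a_{jj}b_{ii}+r_i^+(\A)r_j^-(\B)+r_j^+(\A)r_i^-(\B)\bigr)y,
\end{align*}
and likewise for $\Plow_{ij}$ with $r^+$ and $r^-$ exchanged.

\begin{theorem}[Two-row localization {\cite[Thm.~2.7]{SDS}}]\label{thm:two}
Let $\A,\B\in\mathbb S^n$, with $\A$ copositive and $\B$ positive definite and
strictly diagonally dominant. Then $\Plow_{ij}$ and $\Pup_{ij}$ have real roots.
With
\[
\ell_{ij}:=\max\bigl\{0,\ \min\{y:\Plow_{ij}(y)=0\}\bigr\},\qquad
u_{ij}:=\max\{y:\Pup_{ij}(y)=0\},
\]
every complementarity eigenvalue of $(\A,\B)$ belongs to
\[
K_2:=\bigcup_{i\ne j}\,[\ell_{ij},u_{ij}].
\]
\end{theorem}

One lemma is needed.

\begin{lemma}\label{lem:cop}
A matrix $\M\in\mathbb S^n$ with nonnegative diagonal is copositive if
$m_{ii}m_{jj}\ge r_i^-(\M)\,r_j^-(\M)$ whenever $m_{ij}<0$.
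\end{lemma}

\begin{proof}
Write $r_i=r_i^-(\M)$ and let $\x\ge\zero$. In each row $i$ that has negative
entries $m_{ij}$, share the term $m_{ii}x_i^2$ among them with the weights
$|m_{ij}|/r_i$, which sum to one. The other terms of $\x^\top\M\x$ are
nonnegative, so
\begin{equation}\label{eq:split}
\x^\top\M\x\ \ge\ \sum_{\substack{i<j\\ m_{ij}<0}}|m_{ij}|
\left(\frac{m_{ii}}{r_i}\,x_i^2+\frac{m_{jj}}{r_j}\,x_j^2-2x_ix_j\right).
\end{equation}
As $m_{ii}m_{jj}\ge r_ir_j$, each bracket is nonnegative by the
arithmetic--geometric mean inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $d_i:=a_{ii}/b_{ii}\ge0$. The quadratics $\Plow_{ij}$ and $\Pup_{ij}$ have
positive leading coefficients by~\eqref{eq:B}. They are nonpositive at $d_i$ and
at $d_j$, where $X_iX_j$ vanishes. Hence their roots are real, and
$[\ell_{ij},u_{ij}]$ contains $d_i$ and $d_j$. The interval of a pair giving the
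smallest and the largest of $d_1,\dots,d_n$ contains every $d_i$, so it meets all
the other intervals. Thus
\[
K_2=[\ell,u],\qquad\text{where}\quad \ell:=\min_{i\ne j}\ell_{ij},\quad
u:=\max_{i\ne j}u_{ij},
\]
and $0\le\ell\le d_i\le u$ for all $i$.

The matrix $\M=u\B-\A$ has diagonal entries $X_i(u)\ge0$. By~\eqref{eq:sub}, and
because no root of $\Pup_{ij}$ exceeds $u$,
\[
m_{ii}m_{jj}-r_i^-(\M)\,r_j^-(\M)\ \ge\ \Pup_{ij}(u)\ \ge\ 0 .
\]
So $u\B-\A$ is copositive by Lemma~\ref{lem:cop}.

The matrix $\M=\A-\ell\B$ is copositive too. For $\ell=0$ this is the
hypothesis. For $\ell>0$, no root of $\Plow_{ij}$ is less than $\ell$, and the
lemma applies because $m_{ii}=-X_i(\ell)\ge0$ and
\[
m_{ii}m_{jj}-r_i^-(\M)\,r_j^-(\M)\ \ge\ \Plow_{ij}(\ell)\ \ge\ 0 .
\]

Consequently,
\begin{equation}\label{eq:ray}
\ell\ \le\ \frac{\x^\top\A\x}{\x^\top\B\x}\ \le\ u
\qquad\text{for every nonzero }\x\ge\zero .
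\end{equation}
For a solution of~\eqref{eq:EiCP}, this quotient equals $\lambda$.
\end{proof}

\section{Comparing the two sets}\label{sec:comp}

We keep the hypotheses of Theorem~\ref{thm:two}. Complementarity eigenvalues are
then nonnegative and $a_i^+\ge0$, so $K_1$ can be replaced, as
in~\cite[Cor.~2.4]{SDS}, by
\[
K_1':=K_1\cap[0,\infty)=\bigcup_{i\in[n]}
\left[\max\Bigl\{0,\frac{a_i^-}{b_i^+}\Bigr\},\ \frac{a_i^+}{b_i^-}\right].
\]
The inclusion $K_2\subset K_1'$ is stated in~\cite[Thm.~3.2]{SDS}. It does not
hold in general, since $K_2$ is an interval while $K_1'$ may have gaps.

\begin{example}
For $\A=\operatorname{diag}(1,2)$ and $\B=\I$, both polynomials equal
$(y-1)(y-2)$. Hence $K_2=[1,2]$, whereas $K_1=K_1'=\{1,2\}$.
\end{example}

What the argument in~\cite{SDS} establishes is the inclusion in the convex hull.
This too has a short proof, in which the vertices of the parabolas play no role.

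\begin{proposition}[The two-row bounds are tighter]
Under the hypotheses of Theorem~\ref{thm:two}, $K_2\subset\conv(K_1')$.
\end{proposition}

\begin{proof}
At $y=u_{ij}\ge0$ we have $X_iX_j=U_iU_j$ with $U_i,U_j\ge0$. Hence
$X_k\le U_k$ for some $k\in\{i,j\}$, that is, $u_{ij}\le a_k^+/b_k^-$. The point
$y=\ell_{ij}\ge0$ lies between the smaller root of $\Plow_{ij}$ and $d_i$, so
there $X_iX_j\le L_iL_j$ with $L_i,L_j\ge0$. Hence $-X_k\le L_k$ for some
$k\in\{i,j\}$, that is, $\ell_{ij}\ge a_k^-/b_k^+$.
\end{proof}

\section{Sharper lower and upper bounds}\label{sec:bounds}

Lemma~\ref{lem:cop} imposes no condition on the pairs with $m_{ij}\ge0$, so some
pairs of rows can be discarded. Define
\begin{align*}
\hat\ell&:=\min\bigl(\{d_1,\dots,d_n\}\cup
\{\ell_{ij}: i\ne j,\ a_{ij}<0\text{ or }b_{ij}>0\}\bigr),\\
\hat u&:=\max\bigl(\{d_1,\dots,d_n\}\cup
\{u_{ij}: i\ne j,\ a_{ij}>0\text{ or }b_{ij}<0\}\bigr).
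\end{align*}

\begin{corollary}[Sign-pattern bounds]
Under the hypotheses of Theorem~\ref{thm:two}, every complementarity eigenvalue
of $(\A,\B)$ belongs to $[\hat\ell,\hat u]\subset K_2$.
\end{corollary}

\begin{proof}
We have $0\le\ell\le\hat\ell\le d_i\le\hat u\le u$ for all $i$. An off-diagonal
entry of $\hat u\B-\A$ can be negative only if $a_{ij}>0$ or $b_{ij}<0$, and then
$\Pup_{ij}(\hat u)\ge0$. An off-diagonal entry of $\A-\hat\ell\B$ can be negative
only if $a_{ij}<0$ or $b_{ij}>0$, and then $\Plow_{ij}(\hat\ell)\ge0$ provided
that $\hat\ell>0$. The proof of~\eqref{eq:ray} therefore applies with
$\hat\ell,\hat u$ in place of $\ell,u$.
\end{proof}

\begin{example}
Take $\B=\I$ and the nonnegative, hence copositive, matrix
\[
\A=\begin{pmatrix}3&1&0\\1&0&1\\0&1&3\end{pmatrix}.
\]
Then $u=u_{13}=4$. The pair $(1,3)$ is discarded, and
$\hat u=u_{12}=u_{23}=(3+\sqrt{17})/2\approx3.562$. This bound is attained, as
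$\hat u$ is an eigenvalue of $\A$ with the positive eigenvector
$(1,\hat u-3,1)^\top$.
\end{example}

\section{Conclusions}\label{sec:concl}

The two-row theorem reduces to inequality~\eqref{eq:split}, applied at the two
endpoints of $K_2$. The proof relies on the symmetry of $\A$ and $\B$, but it
does not use the constraint $(\A-\lambda\B)\x\ge\zero$. Accordingly,
\eqref{eq:ray} shows that $K_2$ contains every value of the generalized Rayleigh
quotient on the nonnegative orthant. For $\B=\I$, these values form the
copositive range studied by Park et al.~\cite{PCT}. Gaps between complementarity
eigenvalues can be detected by $K_1'$ but never by $K_2$, so in practice the two
sets should be intersected.

\end{document}
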